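# The Price of Tuple Size: Tuple-Wise Learning and the Noise Sensitivity of the Label Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tuple-wise learning, a predictor trained on $n$ labelled points classifies $m$ fresh points jointly. The target is a known Boolean function $\varphi$ of their individual labels. PAC-Bayes bounds based on U-statistics multiply the complexity term $\mathrm{KL}/n$ by $m$. We show that learners which output a posterior must pay this factor in the worst case, while unrestricted learners can replace it by a measure $\Gamma(\varphi)\le m$ of the noise sensitivity of $\varphi$. For every finite label set $\mathcal Y$ and every prior, some learner has expected excess risk $O(\sqrt{(\Gamma(\varphi)\,\mathrm{KL}+\beta)/n})$. Here $\beta=m\ln n$ for binary labels, and $\beta=(m|\mathcal Y|\ln n)^2$ otherwise. When error costs may depend on the inputs, the coefficient $\Gamma(\varphi)$ is minimax optimal for every $\varphi$, up to a universal constant. For the 0–1 loss it is optimal up to a factor polylogarithmic in $m$ and $1/\Gamma(\varphi)$, and up to a constant for symmetric functions of binary labels. For majority labels, tuple size and model complexity therefore add rather than multiply. We also obtain a risk certificate of the same order. The results are statistical, and we do not give an efficient algorithm.

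**Keywords:** Tuple-wise learning · PAC-Bayes · Noise sensitivity · Minimax risk

## 1 Introduction and Related Work

Many prediction tasks concern several points at once. One may ask whether a batch contains a defective item, whether most members of a group are positive, or whether a person appears in a gallery. In each case the answer is a fixed function $\varphi$ of the labels of $m$ points. A training set of $n$ points contains many such tuples, but they overlap heavily.

Zhou, Lei and Kabán [25] asked how the tuple size affects learning, and how to use the available labels as fully as possible. They proved a PAC-Bayes bound with $\lfloor n/m\rfloor$ in place of $n$, and concluded that sample complexity grows with $m$. Through Pinsker's inequality, their complexity term has order $\sqrt{m\,\mathrm{KL}/n}$. An upper bound alone does not tell us whether the factor $m$ belongs to the learning problem or to the method. The distinction matters most for rich models, where KL is large.

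We show that the answer depends on the label function. If a tuple is positive when at least one member is positive, the factor $m$ is unavoidable. If it is positive when most members are, the factor can be replaced by a constant, for every hypothesis class. The two tasks have the same tuple size and the same overlaps. They differ in how strongly the tuple label reacts to uncertainty about a few individual labels.

We make the following contributions, all for finite label sets.

- We prove a PAC-Bayes oracle inequality, in expectation, in which KL is multiplied by a sensitivity measure $\Gamma(\varphi)\le m$. The remaining term does not depend on the hypothesis class (Theorem 1).
- We show that $\Gamma(\varphi)$ is the best possible coefficient for every $\varphi$. This holds up to a universal constant for input-dependent costs, and up to logarithmic factors for the 0–1 loss. For learners that output a posterior, the best coefficient is always of order $m$ (Theorem 2).
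- For symmetric functions of binary labels and the 0–1 loss, we give explicit finite-sample bounds. For majority labels, $2^k$ hypotheses and $n\ge mk$, the minimax excess risk lies between constant multiples of $\sqrt{(k+m)/n}$ and $\sqrt{(k+m\ln n)/n}$ (Theorem 3).

Section 1.1 reviews earlier work and Sect. 2 fixes the setting. Section 3 states the general results, Sect. 4 applies them, and Sect. 5 concludes. The proofs are in Appendix A.

### 1.1 Related Work

The effective sample size $\lfloor n/m\rfloor$ comes from Hoeffding's representation of a U-statistic [12]. It appears in the analysis of ranking [5], in PAC-Bayes bounds for dependent data [20], and in [25]. A similar factor arises in contrastive learning from a fixed pool of examples [10], an analysis refined in [11]. Milder dependence on tuple size is known for particular contrastive losses, using independent tuples [15] or bounded differences [8]. Slicewise VC dimensions characterize which classes of tuple functions are learnable or admit uniform convergence [6,16].

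The upper bounds in these works compare the empirical and true risks of hypotheses in the class. By Theorem 2(c), that route cannot improve the factor $m$ for general classes, whatever $\varphi$ is. To our knowledge, the dependence of the minimax risk on $\varphi$ has not been determined before.

Noise sensitivity is a standard notion in the analysis of Boolean functions [1,18]. Learning theory has used it as a restriction on the *hypotheses* [14], whereas our hypotheses are arbitrary. Our measure is built from the first-order Fourier weight of random restrictions, which also appears in proofs of isoperimetric inequalities [7].

Several tools in our proofs are borrowed. Combining minimax duality with a Bayesian information argument follows [3,21]. Priors that depend on unlabelled points are used in [4]. Removing correlations by revealing random coordinates is the pinning method [17,19]. Lemma 1 writes a derivative as a sum with independent multipliers, in the spirit of [13], and Lemma 3 adapts Stam's inequality [22]. The lower bounds use Assouad's method [24]. The main new ingredients are Lemmas 1, 2 and 4.

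## 2 Preliminaries

Let $\mathcal X$ be an input space, $\mathcal Y$ a finite label set, and $S=(z_1,\dots,z_n)$ an i.i.d. sample from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. As in [25], the individual training labels are observed. We fix $m\ge2$ and a known, non-constant label function $\varphi:\mathcal Y^m\to\{0,1\}$.

A hypothesis is a map $h:\mathcal X^m\to\{0,1\}$. Its risk is
$$R(h)=\mathbb E\,\ell\big(x,h(x),\varphi(y)\big),\qquad (x_i,y_i)_{i\le m}\sim\mathcal D^m,$$
where $\ell$ is a known loss with values in $[0,1]$. The main example is the 0–1 loss. The argument $x$ allows the cost of each kind of error to depend on the inputs.

For a distribution $\mathbb Q$ on a class $\mathcal H$, write $\Re(\mathbb Q)=\mathbb E_{h\sim\mathbb Q}R(h)$. A learner may return any randomized predictor, and its risk includes the average over this randomization. We make the usual measurability assumptions. The letters $c,C$ denote positive universal constants, and $I(\cdot\,;\cdot)$ denotes mutual information.

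### 2.1 Sensitivity of the Label Function

Identify each label with the point mass at it. For distributions $u_1,\dots,u_m$ on $\mathcal Y$, let $\varphi(u)=\mathbb E\varphi(y)$ with independent $y_i\sim u_i$. This extension is multilinear. We write $u^{i\to b}$ for $u$ with its $i$-th entry replaced by $b$.

A *pair* is a set $\{b,b'\}$ of labels, identified with the uniform distribution on it. We allow $b=b'$, and call the pair *free* if $b\ne b'$. Given a law $\lambda$ on pairs, let $\alpha(\lambda)$ be the mass of the free pairs, and let $\rho\sim\lambda^m$. A *completion* of $\rho$ draws each $y_i$ independently and uniformly from $\rho_i$. For $\rho_i=\{b,b'\}$, put
$$\partial_i(\rho)=|\varphi(\rho^{i\to b})-\varphi(\rho^{i\to b'})|.$$
Our sensitivity measure is
$$\Gamma(\varphi)=\sup_{\lambda,\ w:\ \mathbb E_\lambda w^2\le1}\left(\mathbb E\sqrt{\sum_{i=1}^m w(\rho_i)^2\,\partial_i(\rho)^2}\right)^{2},\tag{1}$$
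where $w$ ranges over nonnegative functions on pairs. For binary labels there is only one free pair, so
$$\Gamma(\varphi)=\sup_{\lambda}\frac{(\mathbb E\|\partial(\rho)\|_2)^2}{\alpha(\lambda)}.\tag{2}$$

We compare $\Gamma$ with two familiar quantities. The *noise sensitivity* $\mathrm{NS}(\lambda)$ is the probability that $\varphi$ differs on two independent completions of $\rho$. Define
$$\Lambda(\varphi)=\sup_\lambda\frac{\mathrm{NS}(\lambda)^2}{\alpha(\lambda)},\qquad \mathrm{Inf}(\varphi)=\max_{\nu,b,b'}\sum_{i=1}^m\Pr_{y\sim\nu^m}\{\varphi(y^{i\to b})\ne\varphi(y^{i\to b'})\}.$$
Here $\nu$ ranges over distributions on $\mathcal Y$, and suprema of ratios are over $\alpha(\lambda)>0$. We often omit the argument $\varphi$.

**Proposition 1.** *We have $\Gamma\le\mathrm{Inf}\le m$. Moreover, with $\eta=\ln(16m+m/\Lambda)$,*
$$\Lambda/4\le\Gamma\le C\Lambda\,\eta\,(\ln\eta)^2 .$$
*For binary labels, the upper bound improves to $C\Lambda(\ln\eta)^2$.*

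### 2.2 Revealing Labels in Random Order

Let $n\ge4m$ and $N=n+m$. Consider a random labelling $y\in\mathcal Y^N$ and a finite-valued random variable $g$, with any joint law. Later, $g$ will be the hypothesis against which we compete. Let $\pi$ be an independent uniform permutation of $[N]$. The test tuple is $T=(\pi(n+1),\dots,\pi(N))$.

Let $\mathcal F_t$ be generated by $\pi(1),\dots,\pi(t)$ and their labels, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $g$. Let $\Omega_t$ be the set of unrevealed indices. For $v\in\Omega_t$, put
$$p_t(v)=\mathrm{Law}(y_v\mid\mathcal F_t),\qquad q_t(v)=\mathrm{Law}(y_v\mid\mathcal G_t).$$
We apply $p_t$ and $q_t$ to tuples entrywise, and write $M_t=\mathbb E[\varphi(y_T)\mid\mathcal G_t,T]$.

Let $\tau$ be the largest power of two not exceeding $n/4$. The symbol $\mathbb E_t$ denotes expectation together with an average over $t\in\{\tau,\dots,2\tau-1\}$. Finally, set
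$$\beta=m\ln n\ \text{ if }|\mathcal Y|=2,\qquad \beta=(m|\mathcal Y|\ln n)^2\ \text{ otherwise}.$$

## 3 Main Results

The upper bound rests on two lemmas. The first controls how the tuple label responds when all $m$ individual label distributions are perturbed at once. For distributions $p,q$ on $\mathcal Y$, define
$$\Delta(p,q)=\sum_b\frac{(q(b)-p(b))^2}{p(b)+q(b)},\qquad 0/0=0.$$
It satisfies $\Delta(p,q)\le2\sum_b(\sqrt{q(b)}-\sqrt{p(b)})^2\le2\,\mathrm{KL}(q\|p)$.

**Lemma 1.** *Let $(p_i,q_i)$, $i\le m$, be i.i.d., where $p_i$ and $q_i$ are random distributions on $\mathcal Y$. Put*
$$\mathrm{Asym}=\sum_{b,b'}\big|\mathbb E[q_1(b)p_1(b')-p_1(b)q_1(b')]\big|.$$
*Then*
$$\mathbb E|\varphi(q)-\varphi(p)|\le2\sqrt{\Gamma\,\mathbb E\Delta(p_1,q_1)}+\frac m2\,\mathrm{Asym}.$$
*For binary labels, $\mathrm{Asym}=0$ whenever $\mathbb Ep_1=\mathbb Eq_1$.*

The second lemma says that a predictor which ignores $g$, and treats the test labels as independent, is nearly as good as the best predictor that knows $g$.

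**Lemma 2.** *Consider the setting of Sect. 2.2. If $\mathcal Y=\{0,1\}$, assume also that $\sum_vy_v$ is non-random. Then*
$$\mathbb E_t\big|M_t-\varphi(p_t(T))\big|\le C\sqrt{\frac{\Gamma\,I(g;y)+\beta}{n}}.$$

Minimax duality turns this into a distribution-free guarantee.

**Theorem 1.** *For every $\varphi$, every loss $\ell$, every prior $\mathbb P$ on $\mathcal H$ and every $n\ge2$, there is a learner $A$ such that, for all $\mathcal D$,*
$$\mathbb E\,R(A(S))\le\inf_{\mathbb Q}\left\{\Re(\mathbb Q)+C\sqrt{\frac{\Gamma(\varphi)\,\mathrm{KL}(\mathbb Q\|\mathbb P)+\beta}{n}}\right\}.\tag{3}$$
*If $\mathcal H$ has VC dimension $d\ge1$ as a class of functions on $\mathcal X^m$, there is a learner with expected risk at most $\inf_{h\in\mathcal H}R(h)+C\sqrt{(\Gamma(\varphi)\,d\ln n+\beta)/n}$.*

*Remark 1.* No symmetry, margin or noise condition is imposed on $\mathcal H$ or $\mathcal D$. In particular, a hypothesis need not be built from predictions for individual points. The learner solves a finite linear program of exponential size, and it does not output a posterior on $\mathcal H$.

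### 3.1 Optimality of the Coefficient

For the 0–1 loss, define the minimax excess risk
$$\mathcal E(n,k)=\sup_{\mathcal X,\ |\mathcal H|\le2^k}\ \inf_A\ \sup_{\mathcal D}\Big[\mathbb ER(A(S))-\min_{h\in\mathcal H}R(h)\Big].$$
The *price* $\gamma(\varphi)$ is the infimum of all $\gamma\ge0$ for which some $a<\infty$, depending on $\varphi$, satisfies
$$\mathcal E(n,k)\le\sqrt{(\gamma k+a\ln^2n)/n}\qquad\text{for all }k\ge1,\ n\ge2.$$
Thus $n/\gamma(\varphi)$ is the best effective sample size that can be used in the complexity term.

We define two variants in the same way. For $\gamma_{\rm cost}(\varphi)$, the outer supremum also ranges over losses $\ell$. For $\gamma_{\rm post}(\varphi)$, the loss is 0–1 and the learner must output a posterior $\mathbb Q$ on $\mathcal H$, with risk $\Re(\mathbb Q)$.

**Theorem 2.** *For every finite label set and every non-constant $\varphi$:*

*(a) $c\,\Gamma(\varphi)\le\gamma_{\rm cost}(\varphi)\le C\,\Gamma(\varphi)$.*

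*(b) $c\,\Lambda(\varphi)\le\gamma(\varphi)\le C\,\Gamma(\varphi)$.*

*(c) $c\,m\le\gamma_{\rm post}(\varphi)\le C\,m$.*

*Remark 2.* By Proposition 1, the two sides of (b) differ by a factor $O(\eta(\ln\eta)^2)$, and by $O((\ln\eta)^2)$ for binary labels. Part (c) shows that the factor $m$ in [25] is right for the kind of learner considered there. Parts (b) and (c) together show that restricting to such learners raises the price by a factor of at least $cm/\Gamma(\varphi)$.

### 3.2 A Risk Certificate

The improvement survives certification. We use progressive validation [2]. Let $n\ge4m$, and for $\lceil n/2\rceil\le t\le n-m$ let $f_t$ be the predictor of Theorem 1 trained on $z_1,\dots,z_t$. Let $\bar f$ be the uniform mixture of these predictors. Let $\hat R$ be the average over $t$ of the loss of $f_t$ on the tuple $(z_{t+1},\dots,z_{t+m})$.

**Corollary 1.** *For $\delta\in(0,1)$, put $B=\hat R+\sqrt{2m\ln(1/\delta)/n}$. Then $R(\bar f)\le B$ with probability at least $1-\delta$, and*
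$$\mathbb EB\le\inf_{\mathbb Q}\left\{\Re(\mathbb Q)+C\sqrt{\frac{\Gamma(\varphi)\,\mathrm{KL}(\mathbb Q\|\mathbb P)+\beta+m\ln(1/\delta)}{n}}\right\}.$$

## 4 Application to Counting and Matching Labels

Suppose first that the labels are binary and that $\varphi$ depends only on the number of positives. Then $\Gamma$ is explicit up to constants, and the 0–1 lower bound loses no logarithm.

**Theorem 3.** *Let $\varphi:\{0,1\}^m\to\{0,1\}$ be symmetric and non-constant. Then*
$$\frac{\mathrm{Inf}^2}{e^2m}\le\Gamma\le\frac{2\,\mathrm{Inf}^2}{m}.$$
*For all $k\ge1$ and $n\ge mk$,*
$$c\sqrt{\frac{\Gamma k}{n}}\le\mathcal E(n,k)\le C\sqrt{\frac{\Gamma k+m\ln n}{n}}.$$
*For majority with odd $m$, we also have $\mathcal E(n,k)\ge c\sqrt{m/n}$ whenever $n\ge m$.*

For the label "at least $j$ members are positive", Stirling's formula gives
$$\mathrm{Inf}=m\max_{\nu\in[0,1]}\Pr\{\mathrm{Bin}(m-1,\nu)=j-1\}=\Theta\Big(\frac{m}{\sqrt{\min(j,\,m+1-j)}}\Big).$$

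Next consider the re-identification label $\varphi(y)=\mathbf 1\{y_1\in\{y_2,\dots,y_m\}\}$, with any finite set of identities. For $i\ge2$, switching $y_i$ between $b$ and $b'$ matters only if $y_1\in\{b,b'\}$ and $y_1$ differs from the other $m-2$ labels. This has probability at most $2\max_{s\in[0,1]}s(1-s)^{m-2}\le2/(m-1)$. Hence $\Gamma\le\mathrm{Inf}\le3$. The remainder $\beta$ still grows with the number of identities.

**Table 1.** The price of tuple size under the 0–1 loss.

| Tuple label | Posterior learners | All learners |
|---|---|---|
| At least one positive | $\Theta(m)$ | $\Theta(m)$ |
| Parity | $\Theta(m)$ | $\Theta(m)$ |
| At least $j$ positives, $j\le(m+1)/2$ | $\Theta(m)$ | $\Theta(m/j)$ |
| Majority | $\Theta(m)$ | $\Theta(1)$ |
| The first identity occurs among the others | $\Theta(m)$ | $O(1)$ |

## 5 Conclusions

The worst-case coefficient of model complexity in tuple-wise learning is governed by the sensitivity of the label function. For stable labels it can be constant in the tuple size, although no learner that outputs a posterior achieves this.

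Several questions remain open. The main practical one is whether an efficient learner can attain (3). For the 0–1 loss and general $\varphi$, a logarithmic gap remains in Theorem 2(b). We also do not know whether the factor $\ln n$ in the binary remainder is needed, or how far the remainder can be reduced for large label sets.

## A Proofs

### A.1 The Two Main Lemmas

*Proof (Lemma 1).* Fix $s\in(0,1)$, and put $s'=\min(s,1-s)$, $\dot u_i=q_i-p_i$ and $u_i=p_i+s\dot u_i$. Since $u_i\ge s'(p_i+q_i)$, the vector $\dot u_i$ vanishes wherever $u_i$ does.

Given $(p,q)$, draw all $y_i,y_i'$ independently, with $y_i,y_i'\sim u_i$. Set $\rho_i=\{y_i,y_i'\}$ and
$$\xi_i=\frac{\dot u_i(y_i)}{u_i(y_i)}-\frac{\dot u_i(y_i')}{u_i(y_i')},\qquad F_i=\varphi(\rho^{i\to y_i})-\varphi(\rho^{i\to y_i'}).$$
Each $\rho_j$ has conditional mean $u_j$, and $\sum_b\dot u_i(b)=0$. Multilinearity therefore gives
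$$\frac{d}{ds}\varphi(u)=\frac12\,\mathbb E\Big[\sum_i\xi_iF_i\ \Big|\ p,q\Big].$$

Now condition on all the $(y_i,y_i')$ instead of on $(p,q)$. The $F_i$ are then fixed, with $|F_i|=\partial_i(\rho)\le1$, and the $\xi_i$ are independent. Their conditional means satisfy
$$\begin{aligned}\Pr\{y_i=b,y_i'=b'\}\ \mathbb E[\xi_i\mid y_i=b,y_i'=b']&=\mathbb E[\dot u_i(b)u_i(b')-\dot u_i(b')u_i(b)]\\&=\mathbb E[q_i(b)p_i(b')-p_i(b)q_i(b')].\end{aligned}$$
These means contribute at most $m\,\mathrm{Asym}$ to $\mathbb E|\sum_i\xi_iF_i|$.

The conditional second moment of $\xi_i$ is symmetric in $(y_i,y_i')$, so we may write it as $w(\rho_i)^2$. It satisfies
$$\mathbb Ew(\rho_1)^2=2\,\mathbb E\sum_b\frac{\dot u_1(b)^2}{u_1(b)}\le\frac{2\,\mathbb E\Delta(p_1,q_1)}{s'}.$$
By independence, the centred part of the sum has conditional mean absolute value at most $(\sum_iw(\rho_i)^2\partial_i(\rho)^2)^{1/2}$. The $\rho_i$ are unconditionally i.i.d., so (1) yields
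$$\mathbb E\Big|\frac{d}{ds}\varphi(u)\Big|\le\sqrt{\frac{\Gamma\,\mathbb E\Delta(p_1,q_1)}{2s'}}+\frac m2\mathrm{Asym}.$$
Integrate, using $\int_0^1(2s')^{-1/2}ds=2$. The last claim follows because $q(1)p(0)-p(1)q(0)=q(1)-p(1)$ for binary labels. ∎

The small remainder for binary labels needs two further lemmas.

**Lemma 3.** *Let $L\ge2m$, and let $W_1,\dots,W_L$ be independent, with laws $P_1,\dots,P_L$ on a set of size $A$. Let $\bar P$ be the average law, and let $T$ be an independent uniform $m$-tuple of distinct indices. Then the total variation distance between the law of $W_T$ and $\bar P^m$ is at most $\sqrt A\,m/L$.*

*Proof.* Given the first $j$ indices and their values, the next value has law $P^{(j)}$, the average over the unused indices. The variance formula for sampling without replacement gives, for $j<m$,
$$\mathrm{Var}\,P^{(j)}(b)\le\frac{j\,\bar P(b)}{(L-j)(L-1)}\le\frac{4j\,\bar P(b)}{L^2}.$$
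By the chain rule and convexity, the KL divergence from the law of $W_T$ to $\bar P^m$ is at most $\sum_{j<m}\mathbb E\chi^2(P^{(j)}\|\bar P)\le2Am^2/L^2$. Apply Pinsker's inequality. ∎

The usual pinning bound on the dependence among $m$ labels has order $m^2/n$. The next lemma shows that a fixed function of these labels is much less affected.

**Lemma 4.** *In the setting of Sect. 2.2, let $\mathcal Y=\{0,1\}$ and let $\sum_vy_v$ be non-random. Then*
$$\mathbb E_t\big(M_t-\varphi(q_t(T))\big)^2\le Cm\ln(em)/n.$$

*Proof.* In Steps 1 and 2 we fix $t$ and condition on $\mathcal G_t$. Put $L=|\Omega_t|$ and $q_v=\mathbb Ey_v$. The fraction $\nu$ of ones in $\Omega_t$ is known. Put $\sigma^2=\nu(1-\nu)$. If $\sigma=0$ the error vanishes, so assume $\sigma>0$.

Give $\Omega_t$ the uniform measure, and write $\operatorname{avg}$ for the average over it. The function $Y(v)=(y_v-\nu)/\sigma$ is a unit vector in $L^2(\Omega_t)$, orthogonal to the constants. Write
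$$\bar Y=\mathbb EY,\qquad r=\|\bar Y\|^2,\qquad\mu_j=\mathbb EY^{\otimes j},\qquad \iota_j=\operatorname{avg}_v\mathbb E\big\|\mathbb E[Y^{\otimes j}\mid y_v]-\mu_j\big\|^2 .$$

*Step 1: moment tensors.* We claim that, for every $d\ge1$,
$$\sigma^2\|\mu_d-\bar Y^{\otimes d}\|^2\le4\sum_{j=1}^{d-1}\iota_j.\tag{4}$$
Put $K_j=\mathbb E[Y^{\otimes j}\otimes(Y-\bar Y)]=\mu_{j+1}-\mu_j\otimes\bar Y$. Telescoping gives
$$\mu_d-\bar Y^{\otimes d}=\sum_{j=1}^{d-1}K_j\otimes\bar Y^{\otimes(d-1-j)}.$$
Let $V(v)=\mathrm{Var}\,Y(v)$. Then $V\le1/(4\sigma^2)$ and $\operatorname{avg}V=1-r$. By Cauchy–Schwarz,
$$\|K_j(\cdot,v)\|^2\le V(v)\ \mathbb E\big\|\mathbb E[Y^{\otimes j}\mid y_v]-\mu_j\big\|^2.\tag{5}$$
In particular $\|K_j\|^2\le\iota_j/(4\sigma^2)$, which proves (4) if $r=0$.

If $r>0$, let $U=\bar Y/\sqrt r$. Split $K_j=K_j^\perp+k_j\otimes U$, where $K_j^\perp$ is orthogonal to $U$ in its last factor. The tensors $K_j^\perp\otimes\bar Y^{\otimes(d-1-j)}$ are mutually orthogonal, as one sees from factor $j'+1$ when $j<j'$. Their sum therefore has squared norm at most $\sum_j\iota_j/(4\sigma^2)$.

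For the other part, (5) gives $\|k_j\|^2\le\iota_j\operatorname{avg}(U^2V)$. Since $|\bar Y(v)|\le1/\sigma$,
$$\operatorname{avg}(U^2V)\le\sigma^{-2}\min\{1/4,\ (1-r)/r\}\le2(1-r)/\sigma^2.$$
Consequently,
$$\Big(\sum_{j=1}^{d-1}\|k_j\|\,r^{(d-1-j)/2}\Big)^2\le\frac2{\sigma^2}\Big(\sum_{j=1}^{d-1}\iota_j\Big)(1-r)\sum_{i=0}^{d-2}r^i\le\frac2{\sigma^2}\sum_{j=1}^{d-1}\iota_j.$$
The triangle inequality and $1/2+\sqrt2\le2$ give (4).

*Step 2: from tensors to $\varphi$.* Expand the multilinear extension as
$$\varphi(u)=\sum_{J\subseteq[m]}\hat\varphi(J)\prod_{i\in J}\frac{u_i-\nu}{\sigma}.$$
Parseval's identity for the $m$ partial derivatives gives $\sum_J|J|\hat\varphi(J)^2\le m\sigma^2$.

Let $X$ be an $m$-tuple drawn from $\Omega_t$ *with* replacement. Each tensor $\mu_d-\bar Y^{\otimes d}$ has average zero in every variable, so the terms belonging to different $J$ are orthogonal. By (4) and $\sum_{j<d}\iota_j\le d\sum_{j<d}\iota_j/j$,
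$$\mathbb E_X\big(\mathbb E_y\varphi(y_X)-\varphi(q_X)\big)^2=\sum_J\hat\varphi(J)^2\|\mu_{|J|}-\bar Y^{\otimes|J|}\|^2\le4m\sum_{j=1}^{m-1}\frac{\iota_j}j.$$

To pass from $X$ to $T$, expand the square using two independent copies of $y$. This gives terms $\mathbb E_X\varphi(u_X)\varphi(u'_X)$ with $u,u'\in[0,1]^{\Omega_t}$, whose coefficients have total absolute value 4. Apply Lemma 3 with $P_v=\mathrm{Ber}(u_v)\otimes\mathrm{Ber}(u'_v)$. Replacing $X$ by $T$ changes each term by at most $2m/L$. Therefore
$$\mathbb E_T\big(M_t-\varphi(q_t(T))\big)^2\le4m\sum_{j=1}^{m-1}\frac{\iota_j}j+\frac{8m}L.\tag{6}$$

*Step 3: summing over time.* Fix $j\ge1$, and restore the time index. For two labellings $y,y'$ compatible with $\mathcal G_t$, put
$$O_t=\langle Y,Y'\rangle=1-\frac{\mathrm{Ham}(y,y')}{2a_t},\qquad a_t=|\Omega_t|\sigma_t^2,$$
where Ham is the Hamming distance. When $a_t=0$, set $O_t=1$ and $\iota_j(t)=0$.

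Let $\psi(o)=o^j(1+o)$. Let $\Phi_t$ be the mean of $\psi(O_t)$ for two independent draws from the law of $y$ given $\mathcal G_t$. If $a_t>0$, then $\Phi_t=\|\mu_j\|^2+\|\mu_{j+1}\|^2$. In all cases $\Phi_t\in[0,2]$.

Suppose $a_t>0$, and draw the two labellings given $\mathcal G_{t+1}$ instead. By Pythagoras, the mean of $\psi(O_t)$, averaged given $\mathcal G_t$, becomes $\Phi_t+\iota_j(t)+\iota_{j+1}(t)$. For these labellings,
$$1-O_t=\vartheta\,(1-O_{t+1}),\qquad\vartheta=a_{t+1}/a_t.$$
Now $a_t$ is the number of unrevealed ones times the number of unrevealed zeros, divided by $|\Omega_t|$. Thus $\vartheta\in[0,1]$, and direct calculation gives $\mathbb E[1-\vartheta\mid\mathcal G_t]=1/(|\Omega_t|-1)$.

On $[-1,1]$ we have $|\psi|\le2$ and
$$|(1-o)\psi'(o)|=|jo^{j-1}(1-o^2)+o^j(1-o)|\le4.$$
Hence $|\psi(O_t)-\psi(O_{t+1})|\le4\min\{1,\ln(1/\vartheta)\}\le8(1-\vartheta)$. When $a_t=0$ we have $\Phi_{t+1}=\Phi_t$. Combining the two cases,
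$$\mathbb E\iota_j(t)\le\mathbb E\Phi_{t+1}-\mathbb E\Phi_t+\frac8{|\Omega_t|-1}.$$
Since $|\Omega_t|-1\ge2\tau$ in our range of $t$, summation gives $\mathbb E_t\iota_j\le6/\tau$. Substitute this in (6) and use $\tau>n/8$. ∎

*Proof (Lemma 2).* Put $\Delta_t=\operatorname{avg}_{v\in\Omega_t}\Delta(p_t(v),q_t(v))$. We have
$$\mathbb E\operatorname{avg}_{v\in\Omega_t}\mathrm{KL}(q_t(v)\|p_t(v))=I(g;y_{\pi(t+1)}\mid\pi,y_{\pi(1)},\dots,y_{\pi(t)}).$$
The chain rule therefore gives
$$\mathbb E_t\Delta_t\le2I(g;y)/\tau.\tag{7}$$
We bound $|M_t-\varphi(q_t(T))|$ and $|\varphi(q_t(T))-\varphi(p_t(T))|$ separately. Write $L=|\Omega_t|$, so that $\max(2m,n/2)\le L\le2n$.

*Binary labels.* Lemma 4 handles the first difference. For the second, condition on $\mathcal G_t$, and let $p_v,q_v$ be the two probabilities of label 1. Both average to the known fraction of ones in $\Omega_t$.

We round each $(p_v,q_v)$ independently. Put
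$$a=\min(p_v+q_v,\ 2-p_v-q_v),\qquad\zeta=\frac{q_v-p_v}{2a}\in[-\tfrac12,\tfrac12],$$
with $\zeta=0$ if $a=0$. Let $j$ be the largest integer in $[1,\lceil\log_2L\rceil]$ with $2^{-j}\ge|\zeta|$. Draw $\zeta'\in\{\pm2^{-j}\}$ with mean $\zeta$. With probability $a$, set $(p_v',q_v')=(\frac12-\zeta',\frac12+\zeta')$. Otherwise set both entries to the bit nearest to $(p_v+q_v)/2$.

The rounded pairs lie in a common set of size $O(\ln L)$ and have means $(p_v,q_v)$. They also satisfy
$$\mathbb E\Delta(p_v',q_v')=8a4^{-j}\le32a\zeta^2+8/L\le8\Delta(p_v,q_v)+8/L.$$
The entries of $T$ are distinct. By multilinearity and Jensen's inequality, rounding can therefore only increase $\mathbb E_T|\varphi(q_T)-\varphi(p_T)|$. Apply Lemma 3 to the rounded pairs, and then Lemma 1 with $\mathrm{Asym}=0$:
$$\mathbb E_T|\varphi(q_T)-\varphi(p_T)|\le2\sqrt{8\Gamma(\Delta_t+1/L)}+C\sqrt{\ln L}\ \frac mL.$$
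Together with (7) and $\Gamma\le m$, this proves the binary case.

*General labels, first difference.* We use the standard pinning argument [17,19]. The conditional entropies $H_t=H(y_{\pi(t+1)}\mid\mathcal G_t,\pi(t+1))$ are nonincreasing in $t$ and at most $\ln|\mathcal Y|$. By exchangeability of the unrevealed indices,
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(y_T\mid\mathcal G_t,T)\ \Big\|\ \bigotimes_iq_t(T_i)\Big)=\sum_{j=0}^{m-1}(H_t-H_{t+j}).$$
The sum over $t$ is at most $m^2\ln|\mathcal Y|$. Pinsker's inequality gives $\mathbb E_t|M_t-\varphi(q_t(T))|\le m\sqrt{\ln|\mathcal Y|/\tau}$.

*General labels, second difference.* Sampling $T$ with replacement changes expectations by at most $\min(1,m^2/L)\le m/\sqrt L$. We then apply Lemma 1 given $\mathcal G_t$, and it remains to bound Asym. For $f:\Omega_t\to\mathbb R^{\mathcal Y}$, define the matrix
$$A_t(f)=\operatorname{avg}_{v\in\Omega_t}(q_t(v)-p_t(v))\otimes f(v).$$
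With the Frobenius norm, $\mathrm{Asym}\le2|\mathcal Y|\,\|A_t(p_t)\|$.

Suppose that $f$ is defined on $\Omega_{t-s}$ and is $\mathcal F_{t-s}$-measurable, where $1\le s\le\tau$. Put $V=\operatorname{avg}_{v\in\Omega_t}y_v\otimes f(v)$, regarding labels as point masses. Then $A_t(f)=\mathbb E[V\mid\mathcal G_t]-\mathbb E[V\mid\mathcal F_t]$.

Let $\hat V$ be the same average over the last $s$ revealed indices. It is $\mathcal F_t$-measurable. Given $y$ and $\mathcal F_{t-s}$, both $V$ and $\hat V$ are means of at least $s$ draws without replacement from $\Omega_{t-s}$. Hence
$$\mathbb E\|A_t(f)\|^2\le\mathbb E\|V-\mathbb E[V\mid\mathcal F_t]\|^2\le\mathbb E\|V-\hat V\|^2\le\frac4s\,\mathbb E\operatorname{avg}_{\Omega_{t-s}}\|f\|^2.\tag{8}$$
Now decompose
$$p_t=p_{t-\tau}+\sum_{s\in\{1,2,4,\dots\},\ s<\tau}(p_{t-s}-p_{t-2s})+(p_t-p_{t-1}).$$
The sequence $p_t(\pi(N))$ is a martingale in the simplex, so its expected squared increments sum to at most 1. Given $\mathcal F_{t-s}$, the index $\pi(N)$ is uniform on $\Omega_{t-s}$. It follows that
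$$\mathbb E_t\operatorname{avg}_{\Omega_{t-s}}\|p_{t-s}-p_{t-2s}\|^2\le s/\tau.$$
By (8), every piece $f$ of the decomposition except the last has $\mathbb E_t\|A_t(f)\|^2\le4/\tau$. The last piece satisfies the same bound, because $\|A_t(f)\|^2\le2\operatorname{avg}_{\Omega_t}\|f\|^2$.

There are $O(\ln n)$ pieces, so $\mathbb E_t\mathrm{Asym}\le C|\mathcal Y|\ln n/\sqrt n$. Lemma 1 and (7) complete the proof. ∎

### A.2 The Learner and Its Certificate

*Proof (Theorem 1).* If $n<4m$, the bound is trivial for large $C$. Otherwise put $N=n+m$ and $\varepsilon(K)=C\sqrt{(\Gamma K+\beta)/n}$.

*A finite game.* Fix $x\in\mathcal X^N$. Each hypothesis determines a binary table $g$, indexed by the $m$-tuples of distinct elements of $[N]$. Let $\mathbb P_x$ be the distribution on tables induced by $\mathbb P$. For $y\in\mathcal Y^N$, let $U(g,y)$ be the average of $\ell(x_T,g(T),\varphi(y_T))$ over these tuples. Define
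$$b(y)=\min_{\mathbb Q\ll\mathbb P_x}\big\{\mathbb E_{g\sim\mathbb Q}U(g,y)+\varepsilon(\mathrm{KL}(\mathbb Q\|\mathbb P_x))\big\},$$
and let $\mathbb Q_y$ be a minimizer.

A *strategy* sees a uniform permutation $\pi$ and the labels $y_{\pi(1)},\dots,y_{\pi(n)}$. It chooses a probability of predicting 1 on the remaining tuple $T$. We claim that some strategy has expected loss at most $b(y)$ for every $y$. By the minimax theorem, it suffices to find, for each distribution of $y$, a strategy with expected loss at most $\mathbb Eb(y)$.

Fix such a distribution, and draw $g\sim\mathbb Q_y$ given $y$. Put
$$\kappa=\big\lceil\min\{\mathrm{KL}(\mathbb Q_y\|\mathbb P_x),\ N\ln|\mathcal Y|\}\big\rceil.$$
Let $Z=(\kappa,\sum_vy_v)$ for binary labels, and $Z=\kappa$ otherwise. Then $H(Z)\le2\ln(N|\mathcal Y|+1)$. Conditionally on any value of $Z$, the information $I(g;y)$ is at most the mean of $\mathrm{KL}(\mathbb Q_y\|\mathbb P_x)$, and also at most $N\ln|\mathcal Y|$. It is therefore at most $\kappa$.

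*A strategy that knows $Z$.* Draw $t$ uniformly from $\{\tau,\dots,2\tau-1\}$, and compute $p_t$ conditionally on $Z$. Make the prediction that would be optimal if the tuple label had mean $\varphi(p_t(T))$.

The expected loss of either prediction is a 1-Lipschitz function of that mean. Given $(Z,\mathcal G_t,T)$, the true mean is $M_t$ and $g(T)$ is fixed. Our conditional loss thus exceeds that of $g$ by at most $2|M_t-\varphi(p_t(T))|$. Applying Lemma 2 conditionally on $Z$ bounds the expected loss by
$$\mathbb EU(g,y)+C\,\mathbb E\sqrt{(\Gamma\kappa+\beta)/n}.\tag{9}$$

*Removing $Z$.* Run the same rule with a value drawn from the conditional law of $Z$ given $(\pi,\mathcal F_t)$. By Pinsker's inequality, this increases the expected loss at time $t$ by at most $\sqrt{I(Z;y_T\mid\pi,\mathcal F_t)/2}$. Exchangeability and the chain rule give
$$I(Z;y_T\mid\pi,\mathcal F_t)=\sum_{j=t+1}^{t+m}I(Z;y_{\pi(j)}\mid\pi,\mathcal F_{j-1}).$$
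The sum over $t$ is at most $mH(Z)$. So the average increase is at most $\sqrt{mH(Z)/(2\tau)}\le C\sqrt{\beta/n}$. Since $\kappa\le\mathrm{KL}(\mathbb Q_y\|\mathbb P_x)+1$ and $\Gamma\le m$, inequality (9) proves the claim, provided the constant in $\varepsilon$ is large enough.

The successful strategies are the solutions of finitely many linear inequalities. We choose the solution of least Euclidean norm, which is a Borel function of the coefficients.

*The learner.* Given $S$ and $m$ test inputs, draw a uniform permutation $\pi$. Place the $i$-th of these $N$ points at position $\pi(i)$, and play the chosen strategy for the resulting $x$. The relabelled points $(x,y)$ have law $\mathcal D^N$ and are independent of $\pi$. Thus the expected risk is at most $\mathbb Eb(y)$.

Any fixed $\mathbb Q$ on $\mathcal H$ induces a distribution on tables. Its divergence from $\mathbb P_x$ is at most $\mathrm{KL}(\mathbb Q\|\mathbb P)$, and its average loss $U$ has expectation $\Re(\mathbb Q)$. This proves (3).

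For a class of VC dimension $d$, Haussler's packing theorem [9] gives a $1/n$-net of the tables, in normalized Hamming distance, with at most $e(d+1)(2en)^d$ elements. Take $\mathbb P_x$ uniform on this net. Then $b(y)\le U(h,y)+1/n+\varepsilon(Cd\ln n)$ for every $h\in\mathcal H$, and the same argument applies. ∎

*Proof (Corollary 1).* There are $n'\ge n/4$ values of $t$. Let $D_t$ be $R(f_t)$ minus the loss of $f_t$ on its validation tuple. Within each residue class modulo $m$, the $D_t$ are martingale differences whose conditional range has length at most 1. Hölder's inequality across the $m$ classes and Hoeffding's lemma give
$$\mathbb E\exp\Big(s\sum_tD_t\Big)\le\exp(s^2mn'/8)\qquad(s>0).$$
Hence $\Pr\{R(\bar f)-\hat R>u\}\le\exp(-nu^2/(2m))$, which is the first claim. The second follows from $\mathbb E\hat R=\mathbb ER(\bar f)$ and Theorem 1. ∎

### A.3 Comparison with Noise Sensitivity

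*Proof (Proposition 1).* By Jensen's inequality, the expression in (1) is at most $\sum_i\mathbb E\,w(\rho_i)^2\partial_i(\rho)^2$. Condition on $\rho_i$ and complete the other coordinates. A second use of Jensen's inequality bounds this sum by $\mathrm{Inf}\cdot\mathbb E_\lambda w^2$. Thus $\Gamma\le\mathrm{Inf}\le m$.

Next apply Lemma 1 with $p,q$ the point masses at two independent completions of $\rho$. Symmetry gives $\mathrm{Asym}=0$, and $\mathbb E\Delta=\alpha(\lambda)$. So $\mathrm{NS}(\lambda)\le2\sqrt{\Gamma\alpha(\lambda)}$, that is, $\Lambda\le4\Gamma$.

For the upper bound, let $\Gamma_0$ denote the right side of (2), now for any $\mathcal Y$. Fix $\lambda$, and write $\alpha=\alpha(\lambda)$. The completions of $\rho$ form a uniform Boolean cube. Let $v\le1/2$ be the density of the rarer value of $\varphi$ on this cube. We use two standard facts about a set of density $v$ [18, Sects. 5.4 and 9.5].

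- *Level-1 inequality.* Its first-level Fourier weight is at most $Cv^2\ln(1/v)$. Hence $\|\partial(\rho)\|_2\le Cv\sqrt{\ln(1/v)}$.
- *Small-set expansion.* Draw a uniform point, and obtain a second point by resampling each coordinate with probability $s$. Both lie in the set with probability at most $v^{2/(2-s)}$.

Suppose $4^j\le\log_2(1/v)<4^{j+1}$, and take $s=4^{-j}$. By the second fact, resampling changes $\varphi$ with probability at least $2v(1-v^{s/2})\ge v/2$. By the first, $\|\partial(\rho)\|_2$ is at most $C2^j$ times this probability.

The average of this probability over all $\rho$ equals $\mathrm{NS}(\lambda')$. Here $\lambda'$ keeps each free pair with probability $s$ and otherwise completes it, so $\alpha(\lambda')=s\alpha$. Each value of $j$ therefore contributes at most $C2^j\sqrt{\Lambda s\alpha}=C\sqrt{\Lambda\alpha}$ to $\mathbb E\|\partial(\rho)\|_2$.

The restrictions with $v\le\Lambda/m$ contribute at most $C\sqrt{\Lambda\alpha}$ in total. Indeed, $\|\partial(\rho)\|_2\le C\sqrt v$, and some coordinate is free with probability at most $\min(1,m\alpha)\le\sqrt{m\alpha}$. Only $O(\ln\eta)$ values of $j$ remain. This gives $\Gamma_0\le C\Lambda(\ln\eta)^2$ and settles the binary case.

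For a general $w$ with $\mathbb E_\lambda w^2\le1$, put $J=\lceil\log_2(2+m/\sqrt\Lambda)\rceil=O(\eta)$. Partition the pairs into $E_0=\{w\le1\}$, the sets $E_j=\{2^{j-1}<w\le2^j\}$ for $1\le j\le J$, and a remainder. Apply the triangle inequality to the square root in (1).

For the part belonging to $E_j$, complete all coordinates outside $E_j$. By Jensen's inequality, its expectation is at most $2^j\sqrt{\lambda(E_j)\Gamma_0}$. Since $\sum_j4^j\lambda(E_j)\le5$, these parts sum to at most $\sqrt{5(J+1)\Gamma_0}$. The remainder contributes at most $m\,\mathbb E_\lambda[w\mathbf 1\{w>2^J\}]\le m2^{-J}\le\sqrt\Lambda$. ∎

### A.4 Lower Bounds

Most of the lower bounds use one construction. Fix $\lambda$. Give each free pair $e$ an integer $k_e\ge0$ and a bias $\epsilon_e\in[0,1/2]$, with $\sum_ek_e\le k$. Put $k_e=0$ for the other pairs.

To generate an input, draw $e\sim\lambda$ and then choose uniformly among $\max(k_e,1)$ cells belonging to $e$. If $k_e=0$, the label is uniform on $e$. Otherwise each cell $j$ carries a sign $\theta_j$, and the two labels in $e$ have probabilities $1/2\pm\theta_j\epsilon_e$.

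Let $\mathcal H$ consist of a Bayes predictor for each sign vector $\theta$, and draw $\theta$ uniformly. The excess risk is then nonnegative at every test input. The test input is independent of $(\theta,S)$ and determines $\rho\sim\lambda^m$. Call it *simple* if no signed cell occurs twice. If all nonzero $k_e$ are at least $m^2$, it is simple with probability at least $1/2$ given $\rho$.

Suppose that
$$\epsilon_e=\frac1{12}\sqrt{\frac{k_e}{n\lambda(e)}}\le\frac14.\tag{10}$$
Flipping one sign changes the law of $S$ by at most $16\epsilon_e^2n\lambda(e)/k_e=1/9$ in KL divergence, and hence by at most $1/4$ in total variation. Consequently $\hat\theta_j=\mathbb E[\theta_j\mid S]$ satisfies $\mathbb E|\hat\theta_j|\le1/4$, and every guess of $\theta_j$ is wrong with probability at least $3/8$.

*Proof (Theorem 2).* The upper bounds in (a) and (b) follow from Theorem 1 with a uniform prior.

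(a) Choose $\lambda,w$ attaining at least $\Gamma/2$ in (1), with $w$ supported on free pairs of positive mass. Set $k_e=\lfloor k\lambda(e)w(e)^2\rfloor$ and $n=rk$, for a large integer $r$. Use the biases (10). For large $k$, all nonzero $k_e$ are at least $m^2$, and
$$\frac{w(e)}{17\sqrt r}\le\epsilon_e\le\frac{w(e)}{12\sqrt r}.$$

Let a false positive cost $\varphi(\rho)$, a false negative cost $1-\varphi(\rho)$, and a correct prediction cost nothing. Let $M$ be the mean of the tuple label given $\theta$ and the test input. Predicting 1 with probability $a$ has excess loss $(M-\varphi(\rho))_+-a(M-\varphi(\rho))$.

By multilinearity, $M-\varphi(\rho)=G+O(1/r)$, where
$$G=\sum_ig_i\theta_{x_i},\qquad|g_i|=\epsilon_{\rho_i}\partial_i(\rho).$$
The sum is over positions occupied by signed cells. The implied constant depends on $m$ and $w$, but not on $k$.

Fix a simple test input. The sharp Khintchine inequality [23] gives $\mathbb E|G|\ge\|g\|_2/\sqrt2$. Given the training inputs, the $\hat\theta_j$ are independent and centred. Also $\mathbb E\hat\theta_j^2\le1/4$. So $\hat G=\mathbb E[G\mid S]$ satisfies $\mathbb E|\hat G|\le\|g\|_2/2$. Both $G$ and $\hat G$ are centred, so every learner has
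$$\mathbb E[G_+-aG]\ge\tfrac12\big(\mathbb E|G|-\mathbb E|\hat G|\big)\ge\|g\|_2/10.$$
The excess risk is therefore at least $c\sqrt{\Gamma/r}-O(1/r)$. Fix $r$ so that the first term dominates, and let $k\to\infty$. Since $\ln^2n/n\to0$, we obtain $\gamma_{\rm cost}\ge c\Gamma$.

(b) Fix $\lambda$, with $\alpha=\alpha(\lambda)>0$. Take $k_e=\lfloor k\lambda(e)/\alpha\rfloor$ for free pairs, $\epsilon_e=1/2$ and $n=\lfloor k/(4\alpha)\rfloor$. For large $k$ the labels are deterministic, so the best risk is zero. Each signed cell has mass at most $2\alpha/k$, and is absent from $S$ with probability at least $1/2$.

On a simple test input, the tuple label is a function of independent signs, with variance $\varphi(\rho)(1-\varphi(\rho))$. Any learner errs with probability at least the expected conditional variance given $S$. In the Fourier expansion, this conditional variance retains every term that involves an unseen sign. Each non-constant term is thus retained with probability at least $1/2$. It follows that
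$$\mathcal E(n,k)\ge\tfrac14\,\mathbb E\big[\varphi(\rho)(1-\varphi(\rho))\big]=\mathrm{NS}(\lambda)/8.$$
Letting $k\to\infty$ gives $\gamma(\varphi)\ge\mathrm{NS}(\lambda)^2/(256\alpha)$.

(c) For the upper bound, use empirical risk minimization. By Hoeffding's inequality for U-statistics [12], each empirical risk deviates by more than $u$ with probability at most $2e^{-2\lfloor n/m\rfloor u^2}$. A union bound gives expected excess risk at most $C\sqrt{mk/n}$.

For the lower bound, take $n=mk$ and $\epsilon=1/12$. Give all points the same label. The inputs are the points $(j,s)\in[k]\times\{\pm1\}$, with masses $(1/2+s\theta_j\epsilon)/(mk)$, and one further point with the remaining mass. For $\omega\in\{\pm1\}^k$, let $h_\omega$ err exactly on tuples containing some $(j,-\omega_j)$. Then
$$R(h_\omega)=1-(1-u_\omega)^m,\qquad u_\omega=\frac1m\Big(\frac12-\epsilon+\frac{2\epsilon\,\mathrm{Ham}(\omega,\theta)}k\Big)\le\frac1m.$$
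Thus $R(h_\omega)-R(h_\theta)\ge2\epsilon\,\mathrm{Ham}(\omega,\theta)/(ek)$. The divergence calculation after (10) applies here too. A draw $\omega$ from any learned posterior therefore has $\mathbb E\,\mathrm{Ham}(\omega,\theta)\ge3k/8$, and the excess risk is at least a universal constant. Letting $k\to\infty$ gives $\gamma_{\rm post}\ge cm$. ∎

*Proof (Theorem 3).* Let $\nu$ attain $\mathrm{Inf}$. Let $\lambda$ give the free pair mass $1/m$, and otherwise draw a label from $\nu$. Consider the event that exactly one coordinate is free and that its value changes $\varphi$. This event has probability
$$\frac1m\Big(1-\frac1m\Big)^{m-1}\mathrm{Inf}\ge\frac{\mathrm{Inf}}{em}.$$
On it, $\|\partial(\rho)\|_2=1$. So (2) gives $\Gamma\ge\mathrm{Inf}^2/(e^2m)$.

Use the construction with this $\lambda$, with $k$ signed cells and bias $\epsilon=\sqrt{mk/n}/12$. On the same event, a prediction amounts to a guess of one sign, and a wrong guess costs $2\epsilon$. Hence
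$$\mathcal E(n,k)\ge\frac38\cdot2\epsilon\cdot\frac{\mathrm{Inf}}{em}\ge c\,\frac{\mathrm{Inf}}{\sqrt m}\sqrt{\frac kn}.\tag{11}$$

Now take any $\lambda$, with free mass $\alpha>0$. By symmetry, all free coordinates of $\rho$ have the same $\partial_i(\rho)$. If there are $r\ge1$ of them, then $\|\partial(\rho)\|_2=\sum_i\partial_i(\rho)/\sqrt r$.

Given that coordinate $i$ is free, $\partial_i(\rho)$ is at most the probability that $i$ is pivotal in a completion of the other coordinates. Given that completion, those coordinates are free independently, each with probability at least $\alpha/2$. The conditional mean of $1/r$ is thus at most $2/(m\alpha)$. Therefore
$$\mathbb E\|\partial(\rho)\|_2\le\alpha\,\mathrm{Inf}\sqrt{2/(m\alpha)},$$
and $\Gamma\le2\,\mathrm{Inf}^2/m$. With (11) and Theorem 1, this proves the two-sided risk bound.

Finally, for majority, take a single input and the two constant hypotheses. Let $\Pr\{y=1\}=1/2+\theta/(12\sqrt n)$, where $\theta$ is a uniform sign. The probability of a positive majority, as a function of $s=\Pr\{y=1\}$, has derivative
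$$m\binom{m-1}{(m-1)/2}\big(s(1-s)\big)^{(m-1)/2}\ge c\sqrt m\qquad\text{for }|s-\tfrac12|\le\frac1{12\sqrt m}.$$
For $n\ge m$, the wrong constant therefore has excess risk at least $c\sqrt{m/n}$. Every learner chooses it with probability at least $3/8$. ∎
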